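\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Differential Privacy without Added Noise for Federated GRPO\\ with Gaussian Exploration and Secure Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated \emph{group relative policy optimization} (GRPO) is motivated by privacy, but keeping prompts on the clients is not a privacy guarantee. We show that group normalization can supply one. Suppose that rollouts explore through secret Gaussian perturbations of the parameters, rewards are binary, tied groups are split by index instead of being dropped, and the server sees only the sum of the updates. A round with one local step and $n$ groups of size $K$ is then $(\varepsilon,\delta)$-differentially private for each prompt, with $\varepsilon=O\big(K\sqrt{\log(1/\delta)/(n\log K)}\big)$, provided that this bound is at most one and $n\gtrsim\log^3(1/\delta)$. No update is clipped and no noise is added. The bound holds in every dimension and for arbitrary client data, and a client-level version allows several local steps. The dependence on $n$ and $K$ is optimal. Moreover, an advantage rule for binary rewards has a dimension-free guarantee of this kind if and only if its advantage vector has constant norm. The proof shows that sums of independent vectors whose laws are bounded by a multiple of the Gaussian law contain an approximate Gaussian summand, uniformly in the dimension. The constants we obtain are very large.
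\end{abstract}

\section{Introduction}\label{sec:intro}

GRPO~\cite{shao} trains a model by sampling a group of responses to each prompt and standardizing their rewards within the group. Prompts and verifiers often belong to parties who cannot share them. Chen et al.~\cite{fgrpo} therefore proposed FGRPO, in which clients run GRPO locally and a server aggregates their updates. They state privacy as a benefit of the design, but their theorem concerns convergence. They also identify group normalization as the main obstacle on non-IID data, since it erases the scale on which clients could be compared.

A formal guarantee such as \emph{differential privacy} (DP)~\cite{dr} is usually obtained by clipping the updates and adding Gaussian noise~\cite{abadi}. A method that explores with Gaussian perturbations already has Gaussian randomness in its updates, and it has been asked whether this randomness suffices. Gupta, Razaviyayn and Sharan~\cite{gupta} gave a negative answer for standard zeroth-order gradient descent. A positive answer for any other method faces two difficulties. First, the rewards determine how the perturbations are combined, so the resulting randomness is neither Gaussian nor independent of the data. Second, the number of parameters $d$ far exceeds the number of groups, so a central limit theorem whose error grows with $d$ is of no use.

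We prove that the answer becomes positive for group-normalized updates. The loss of scale that makes clients hard to compare is exactly what hides them. Our results concern exploration in parameter space, which applies to any model. They do not cover the token-level score used in the experiments of~\cite{fgrpo}, for which no such general guarantee holds (Sec.~\ref{ssec:grpo}). The contributions are the following.
\begin{itemize}
\item We prove prompt-level and client-level DP for securely aggregated GRPO with Gaussian exploration, binary rewards and a deterministic tie rule, when a round has sufficiently many groups. The bounds do not depend on the dimension or on the heterogeneity of the data. They extend, with other constants, to rank-based advantages with arbitrary real rewards (Theorem~\ref{thm:main}).
\item For one local step, we show that the bound is optimal up to its factor $\sqrt{\log(1/\delta)}$, and we determine all advantage rules for binary rewards that are private uniformly in the dimension. They are the rules of constant norm (Theorems~\ref{thm:lower} and~\ref{thm:dichotomy}).
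\item We prove that a long sum of independent vectors, each with law at most $M$ times the standard Gaussian law, is indistinguishable in the sense of DP from a vector with a large independent Gaussian summand (Theorem~\ref{thm:component}). This needs no smoothness, and it gives a dimension-free Berry--Esseen bound in total variation (Corollary~\ref{cor:clt}).
\end{itemize}

Sec.~\ref{sec:sys} sets up the model. Sec.~\ref{sec:alg} gives the algorithm and its guarantee, and Sec.~\ref{sec:opt} gives the converses. Earlier work is discussed in Sec.~\ref{sec:rel}, and Sec.~\ref{sec:concl} lists what remains open. All proofs are in the appendices.

\section{System Model and Preliminaries}\label{sec:sys}

\subsection{Federated Learning}
A server and $N$ clients train parameters $\theta\in\R^d$. Client $i$ holds a dataset $\mathcal D_i$ of \emph{records}, each a prompt together with its verifier. Running the model with parameters $\vartheta$ on a record yields a possibly random reward. We use nothing else about the model, so a record is formally an arbitrary Markov kernel from $\R^d$ to rewards. The datasets are fixed and need not be related to one another.

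\subsection{GRPO}\label{ssec:grpo}
For each record, GRPO draws $K\ge2$ rollouts with rewards $r=(r_1,\dots,r_K)$. Up to a fixed factor, its advantage vector is
\begin{equation}\label{eq:adv}
a(r)=\frac{r-\bar r\mathbf 1}{|r-\bar r\mathbf 1|},\qquad \bar r=\frac1K\sum_{k=1}^K r_k,
\end{equation}
where $|\cdot|$ is the Euclidean norm. The on-policy update weights the score of rollout $k$ by $a_k(r)$. We omit length normalization and the KL penalty.

Under \emph{Gaussian exploration}, rollout $k$ uses the parameters $\theta+s\xi_k$, where $\xi_k$ has the standard Gaussian law $\gamma$ on $\R^d$ and $s>0$ is fixed. Its score is $\xi_k/s$, so a group contributes a fixed multiple of
\begin{equation}\label{eq:group}
G=\sum_{k=1}^K a_k(r)\,\xi_k .
\end{equation}
This is the exploration used by parameter-exploring policy gradients~\cite{sehnke} and by evolution strategies~\cite{salimans}, including their application to language models~\cite{qiu}. Some assumption on the scores is necessary. If a prompt has two responses and a token logit of its own, the update of that logit reveals which response the verifier accepts, however many other prompts are present.

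\subsection{Differential Privacy}
Write $V\approx_{\varepsilon,\delta}V'$ if $\Pb(V\in A)\le e^\varepsilon\Pb(V'\in A)+\delta$ for all measurable $A$, and likewise with $V$ and $V'$ exchanged. A round is \emph{$(\varepsilon,\delta)$-DP} if, for every starting model, its outputs on any two neighboring inputs are related in this way. At \emph{prompt level}, neighbors differ by replacing one record. At \emph{client level}, they differ by replacing one whole dataset $\mathcal D_i$.

\section{Private Federated GRPO}\label{sec:alg}

\subsection{Overview}
\textbf{Algorithm}~\ref{alg} keeps the round structure of~\cite{fgrpo}, with $E$ local steps on batches of $B$ records. It uses Gaussian exploration and equal client weights, and it releases only a sum.

\begin{algorithm}[ht]
\caption{One round, starting from the global model $\theta$}\label{alg}
\begin{algorithmic}[1]
\FOR{each client $i$ in parallel}
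\STATE $\Delta_i=0$
\FOR{$e=1$ \textbf{to} $E$}
\STATE $\theta_i=\theta+\alpha\Delta_i$
\STATE Choose $B$ distinct records of $\mathcal D_i$, independently of their contents
\STATE Sample one group at $\theta_i$ for each record and add its vector~\eqref{eq:group} to $\Delta_i$
\ENDFOR
\ENDFOR
\STATE Release $\mathcal S=\sum_{i=1}^N\Delta_i$ and update $\theta$ by any server optimizer applied to $\mathcal S$
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Design}
\subsubsection{Local Updating at Client Side}
Formula~\eqref{eq:adv} is undefined when all rewards agree. In that case we evaluate it at the fixed pattern with $\lfloor K/2\rfloor$ ones followed by zeros. Hence $|a(r)|=1$ always. Given a tied reward vector, the $\xi_k$ are identically distributed, and the coefficients sum to zero. The mean of each group vector is therefore the same as under the usual convention of dropping tied groups. The difference is that a tied group now contributes variance like any other group. Theorem~\ref{thm:dichotomy} shows that this is unavoidable.

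\subsubsection{Model Aggregation at Server Side}
The sum $\mathcal S$ can be computed by secure aggregation~\cite{bonawitz}. Any later operation on it, such as the Adam step of~\cite{fgrpo}, is post-processing. Progress-based client weights are treated in Remark~\ref{rem:rpg}.

\subsection{Privacy Analysis}

\begin{assumption}[Gaussian Exploration]\label{ass:gauss}
Every rollout uses a fresh perturbation with law $\gamma$ and fresh decoding randomness.
\end{assumption}

\begin{assumption}[Secure Aggregation]\label{ass:agg}
The clients follow the protocol, and an observer learns only $\mathcal S$. In particular, the perturbations and their seeds are not disclosed.
\end{assumption}

Let $b$ count the groups to be protected and $n$ the groups that will hide them:
\begin{equation}\label{eq:bn}
(b,n)=\begin{cases}(1,\;NB-1)&\text{at prompt level, with }E=1,\\ (EB,\;(N-1)B)&\text{at client level, with any }E.\end{cases}
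\end{equation}

\begin{theorem}[Privacy without Added Noise]\label{thm:main}
Let Assumptions~\ref{ass:gauss} and~\ref{ass:agg} hold, let $\delta\in(0,1)$, and put $\ell=\ln(e/\delta)$. In each of the following cases, if $n\ge C\ell^3$ and $\varepsilon\le1$, then \textbf{Algorithm}~\ref{alg} is $(\varepsilon,\delta)$-DP at the level specified in~\eqref{eq:bn}, in every dimension $d$.
\begin{enumerate}
\item[(a)] The rewards are binary, $C$ is an absolute constant, and
\[
\varepsilon=C\,bK\sqrt{\frac{\ell}{n\ln K}}.
\]
\item[(b)] The rewards are arbitrary, \eqref{eq:adv} is replaced by any rule with values in a set of $M$ unit vectors, $C$ depends only on $M$, and $\varepsilon=Cb\sqrt{K\ell/n}$.
\end{enumerate}
\end{theorem}

Part (b) includes GRPO with finitely many reward levels and GRPO with $K=2$ and real rewards. It also includes centered ranks with ties broken by index, for which $M=K!$. By advanced composition~\cite[Theorem~3.20]{dr}, $T$ rounds are $(\varepsilon\sqrt{2T\ln(1/\delta')}+2T\varepsilon^2,\;T\delta+\delta')$-DP for every $\delta'\in(0,1)$.

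The proof has two parts. Although a group vector has length about $\sqrt d$, Gaussian noise of order $\sqrt K$ per coordinate is enough to hide it (Lemma~\ref{le:sens}). The harder part is to find that noise inside the other groups. Given its reward, a perturbation is a Gaussian vector conditioned on an arbitrary event. The next theorem handles sums of such vectors.

\begin{theorem}[Gaussian Component]\label{thm:component}
For each $M\ge1$ there is $C=C(M)$ with the following property. Let $X_1,\dots,X_n$ be independent vectors in $\R^d$ with $\Pb(X_j\in A)\le M\gamma(A)$ for all measurable $A$. Let $c_j$ be real numbers with $|c_j|\ge1$, and let $p\ge2$ be an integer with $n\ge Cp^3$. Then there is a random vector $W$, independent of $Z\sim\gamma$, such that
\[
\sum_{j=1}^n c_jX_j\;\approx_{\,Cp^2/n,\;5e^{-p}}\;W+\sqrt{n/C}\,Z .
\]
\end{theorem}

\begin{corollary}[Dimension-Free Berry--Esseen Bound]\label{cor:clt}
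For such $X_j$ and every $n$, the total variation distance between $\sum_jX_j$ and the Gaussian vector with the same mean and covariance is at most $C'(M)/\sqrt n$, in every dimension.
\end{corollary}

The two theorems are proved in Appendix~\ref{app:main} and the corollary in Appendix~\ref{app:rest}. The constants from the proof are far too large for numerical privacy accounting.

\section{Optimality and Necessity}\label{sec:opt}

Throughout this section $E=1$ and the rewards are binary.

\begin{theorem}[Lower Bound]\label{thm:lower}
If \textbf{Algorithm}~\ref{alg} is $(\varepsilon,\delta)$-DP for $d=1$, at either level in~\eqref{eq:bn}, then
\[
\varepsilon+\delta\ge\frac1{40}\min\Big\{1,\frac{bK}{\sqrt{n\ln K}}\Big\}.
\]
\end{theorem}

Thus, when $\delta$ is at most half of the right side, Theorem~\ref{thm:main}(a) is tight up to $O(\sqrt\ell)$, including its factor $\ln K$.

\begin{theorem}[Constant Norm Is Necessary and Sufficient]\label{thm:dichotomy}
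Run \textbf{Algorithm}~\ref{alg} with an arbitrary rule $a:\{0,1\}^K\to\R^K$, and consider prompt-level privacy.
\begin{enumerate}
\item[(a)] If $|a(r)|$ is constant, then for all $\varepsilon,\delta>0$ the round is $(\varepsilon,\delta)$-DP in every dimension once $NB\ge n_0(K,\varepsilon,\delta)$.
\item[(b)] Otherwise, let $\delta_0\ge2^{-K}$ be the fraction of patterns $r$ with $|a(r)|\ne|a(0)|$. For all $N,B,\varepsilon$ and all $\delta<\delta_0$, the round fails to be $(\varepsilon,\delta)$-DP when $d$ is large enough.
\end{enumerate}
\end{theorem}

Consider centered rules that treat equal rewards equally and favor successes on untied groups. Among these, constant norm forces a fixed multiple of~\eqref{eq:adv} on the untied groups. Dropping ties gives $\delta_0=1-2^{1-K}$. Subtracting the mean without dividing by the standard deviation fails for $K\ge4$ under every tie convention.

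\begin{remark}[Progress-Based Weights]\label{rem:rpg}
FGRPO weights client $i$ by $\omega_i\propto\exp(h_i/\tau)$ with $\sum_i\omega_i=1$, where $h_i\le h_{\max}$ measures its reward gain. These weights leak even if the reward statistics are hidden. For constant rewards, $|\sum_i\omega_i\Delta_i|^2/d\to B\sum_i\omega_i^2$ as $d\to\infty$, which reveals whether all gains are equal.

There is a repair, valid for any $E$. Client $i$ sends
\[
w_i\Delta_i+\sqrt{(1-w_i^2)EB}\,Z_i,\qquad w_i=\exp((h_i-h_{\max})/\tau),
\]
with a fresh $Z_i\sim\gamma$. The first terms sum to a positive multiple of $\sum_i\omega_i\Delta_i$. The second terms are added noise, but they only restore the squared coefficient norm that the weighting removed. For fixed starting baselines, the client-level bound of Theorem~\ref{thm:main}(a) holds for this round, as shown in Appendix~\ref{app:rest}.
\end{remark}

\section{Brief Literature Survey}\label{sec:rel}

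Federated GRPO has been developed with progress-based weights~\cite{fgrpo}, heterogeneous reward objectives~\cite{fedmoa} and reward calibration~\cite{fedgrpo}. Zhao et al.~\cite{zhao} study prompt-level DP for training with verifiable rewards, through an analysis that applies to any per-prompt loss. Private zeroth-order methods~\cite{dpzero,tang} clip finite differences and add noise. The work closest to ours is~\cite{gupta}, which shows that the randomness of standard zeroth-order estimators does not give DP. Theorem~\ref{thm:dichotomy} locates the boundary between failure and success for group updates with binary rewards.

Privacy from existing randomness is known for random projections of matrices whose singular values are bounded below~\cite{blocki}, and for queries on random databases~\cite{bhaskar}. Our datasets are worst-case. Amplification by shuffling~\cite{balle} starts from locally private reports, whose laws share a common component. Here the laws of two reports can be mutually singular, as happens for $K=2$ with two opposite linear rewards.

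The high-dimensional entropic limit theorems of~\cite{cfp,emz} use conditions such as a Poincar\'e inequality or log-concavity, and their bounds grow with $d$. Lanconelli and Stan~\cite{ls} use Wick products to prove a local limit theorem on Wiener space for identically distributed summands, under additional hypotheses on the density. We use the same algebra. We also borrow stochastic localization~\cite{eldan}, the correction of low moments by duality and hypercontractivity~\cite{oz}, and Lindeberg's replacement method. The step that removes the need for smoothness is Lemma~\ref{le:rigid}.

\section{Conclusion}\label{sec:concl}

With Gaussian exploration, secure aggregation and enough groups, normalized advantages for binary rewards make federated training differentially private in every dimension. Constant norm is the exact condition, and the one-step rate is tight in the number and size of the groups. Two questions remain. One is to obtain usable constants. The other is to treat standardized continuous rewards with $K\ge3$, where Lemma~\ref{le:sens} still applies but Theorem~\ref{thm:component} need not.

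\appendix

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:component}}\label{app:main}

\subsection{Notation and Standard Facts}

Densities and the norms $\|\cdot\|_p$ are taken with respect to $\gamma$. The letter $Z$ denotes a standard Gaussian vector independent of the other variables. Write $f=\sum_kf_k$ for the decomposition into the Hermite spaces $\mathcal H_k$, and $U_\rho f=\sum_k\rho^kf_k$. We use two standard facts~\cite{janson}.
\begin{itemize}
\item \textbf{Hermite tensors.} An element of $\mathcal H_k$ is $\ip{A}{\mathrm{He}_k(x)}$ for a symmetric tensor $A$, and its squared norm is $k!\,|A|^2$. The tensors $\mathrm{He}_k(x)$ are the derivatives of $y\mapsto\exp(\ip yx-|y|^2/2)$ at $0$, and $|A|$ is the Hilbert--Schmidt norm.
\item \textbf{Hypercontractivity.} For $p\ge2$ and $\rho\sqrt{p-1}\le1$, we have $\|U_\rho f\|_p\le\|U_{\rho\sqrt{p-1}}f\|_2$. A polynomial $P$ of degree at most $k$ satisfies $\|P\|_p\le(p-1)^{k/2}\|P\|_2$.
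\end{itemize}

For a vector $V$ with all exponential moments, define $Q_k[V]\in\mathcal H_k$ by $\Ex u(V)=\int uQ_k[V]\,d\gamma$ for $u\in\mathcal H_k$. If $0\le\rho<1$ and $\sum_k\rho^k\|Q_k[V]\|_2<\infty$, then
\begin{equation}\label{eq:series}
\rho V+\sqrt{1-\rho^2}\,Z\quad\text{has density}\quad\sum_k\rho^kQ_k[V].
\end{equation}
Indeed, the two measures have the same moments, and both have all exponential moments.

The relation $\approx_{\varepsilon,\delta}$ is preserved by adding an independent vector and by averaging over a common conditioning variable. An exceptional conditioning event adds its probability to $\delta$. A chain of such relations with $\sum\varepsilon_i\le1$ has parameters $(\sum\varepsilon_i,\,e\sum\delta_i)$. Finally, the relation bounds the total variation distance by $\varepsilon+\delta$.

\subsection{Proof Details}

Lemmas~\ref{le:close} and~\ref{le:sens} show that Gaussian noise hides the protected groups. Lemmas~\ref{le:rigid} and~\ref{le:mix} show that a bounded number of summands with little low-degree Hermite weight have a nearly Gaussian sum. Lemmas~\ref{le:match} and~\ref{le:sum} improve this constant error to the exponentially small $\delta$ needed for privacy. The main proof reduces arbitrary bounded densities to this situation by conditioning.

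\subsubsection{Auxiliary Lemmas}

\begin{lemma}[From Moments to Privacy]\label{le:close}
Let $Q=1+A+R$ be a density, with $p\ge2$, $\|A\|_p\le x\le1/(2e)$ and $\|R\|_1\le e^{-p}$. Then $Q\gamma\approx_{2ex,\,3e^{-p}}\gamma$.
\end{lemma}
\begin{proof}
We have $\int_{|A|>ex}|A|\,d\gamma\le ex\,e^{-p}\le e^{-p}/2$. Hence every measurable set $T$ satisfies
\[
\Big|\int_TQ\,d\gamma-\gamma(T)\Big|\le ex\,\gamma(T)+\tfrac32e^{-p}.
\]
Both inequalities follow, since $(1-ex)^{-1}\le\min\{2,e^{2ex}\}$.
\end{proof}

\begin{lemma}[Dimension-Free Sensitivity]\label{le:sens}
Let $\xi_1,\dots,\xi_m$ be independent with law $\gamma$. Let $a$ be a random unit vector in $\R^m$, depending on them in any way, and put $V=\sum_ja_j\xi_j$. If $p\ge2$ and $0\le\rho\sqrt{pm}\le1/(4e)$, then
\[
\rho V+\sqrt{1-\rho^2}\,Z\;\approx_{\,4e\rho\sqrt{pm},\;3e^{-p}}\;Z.
\]
\end{lemma}
\begin{proof}
Let $u\in\mathcal H_k$ and fix the $\xi_j$. The polynomial $x\mapsto u(\sum_jx_j\xi_j)$ has monomials of degrees $k,k-2,\dots$ only. On the unit sphere it therefore agrees with a homogeneous polynomial of degree $k$. Such functions form an orthogonally invariant space of dimension at most $m^k$. For the uniform probability measure on the sphere, the sum of squares of an orthonormal basis of this space is constant, and so equals the dimension. By Cauchy--Schwarz,
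\[
u(V)^2\le m^k\;\Ex_x\,u\Big(\sum_jx_j\xi_j\Big)^2,
\]
with $x$ uniform on the sphere. For fixed $x$, the argument on the right has law $\gamma$. Thus $|\Ex u(V)|\le m^{k/2}\|u\|_2$, that is, $\|Q_k[V]\|_2\le m^{k/2}$. By hypercontractivity, the density $Q$ in~\eqref{eq:series} satisfies
\[
\|Q-1\|_p\le\sum_{k\ge1}(\rho\sqrt{pm})^k\le2\rho\sqrt{pm}.
\]
Apply Lemma~\ref{le:close}.
\end{proof}

In the next two lemmas, $X,Y,Z$ are independent with law $\gamma$, and $S=(X+Y)/\sqrt2$. The first lemma says that if a bounded function of $S$ is predicted by $f(X)$ whenever $Y$ lies in a set of substantial measure, then $f$ has little energy at each scale.

\begin{lemma}[Rigidity]\label{le:rigid}
Let $f,g,F:\R^d\to[0,M]$ be measurable, with $g$ a density, and put $D=\Ex[g(Y)(F(S)-f(X))^2]$. For every $t\in(0,1)$,
\[
\mathcal E_f(t):=\sum_{k\ge1}tk(1-t)^{k-1}\|f_k\|_2^2\le160M^8\sqrt D .
\]
\end{lemma}
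\begin{proof}
Since $M\ge1$ and $\mathcal E_f(t)\le M^2$, we may assume $D\le1$. Put
\[
X'=\sqrt{1-t}\,X,\qquad \phi(x)=\Ex f(x+\sqrt tZ),\qquad H(x)=\Ex F\big((x+\sqrt tZ)/\sqrt2\big).
\]
As $\phi(\sqrt{1-t}\,x)=U_{\sqrt{1-t}}f(x)$, we have $\mathcal E_f(t)=t\,\Ex|\nabla\phi(X')|^2$. In the definition of $D$, replace $X$ by $X'+\sqrt tZ$ and apply Bessel's inequality in $Z$ for degrees zero and one. This gives
\begin{equation}\label{eq:bessel}
\Ex\Big[g(Y)\Big(\big(H(X'+Y)-\phi(X')\big)^2+t\,\big|\nabla H(X'+Y)-\nabla\phi(X')\big|^2\Big)\Big]\le D.
\end{equation}
Bessel's inequality also gives the pointwise bounds $|\nabla H|^2\le M^2/t$ and $|\nabla^2H|^2\le2M^2/t^2$.

Rotate $Y$ by setting $Y_\psi=Y\cos\psi+Z\sin\psi$, and let $J(\psi)=H(X'+Y_\psi)$. With derivatives of $H$ evaluated at $X'+Y$,
\[
J'(0)=\ip{\nabla H}Z,\qquad
J''(0)=\big(\ip Z{\nabla^2H\,Z}-\operatorname{tr}\nabla^2H\big)+\big(\operatorname{tr}\nabla^2H-\ip Y{\nabla H}\big).
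\]
Given $(X',Y)$, the first bracket has mean zero and variance $2|\nabla^2H|^2$. The second is the Ornstein--Uhlenbeck generator in $Y$ applied to $H(X'+\cdot)$, so its second moment is $\Ex|\nabla^2H|^2+\Ex|\nabla H|^2$. Hence $\Ex J''(0)^2\le7M^2/t^2$. The process $J$ is stationary in $\psi$, so Taylor's formula yields
\begin{equation}\label{eq:taylor}
\Ex\big(J(\psi)-J(0)-\psi J'(0)\big)^2\le2M^2\psi^4/t^2 .
\end{equation}

Take $\psi=\beta\sqrt t$ with $0<\beta\le1$. Put $\Omega=g(Y)g(Y_\psi)$ and $\|V\|_\Omega^2=\Ex[\Omega V^2]$. Decompose
\begin{align*}
\psi\ip{\nabla\phi(X')}Z={}&\psi\ip{\nabla\phi(X')-\nabla H}Z+\big[J(\psi)-\phi(X')\big]\\
&+\big[\phi(X')-J(0)\big]-\big[J(\psi)-J(0)-\psi J'(0)\big].
\end{align*}
Since $\Omega\le Mg(Y)$ and $\Omega\le Mg(Y_\psi)$, inequality~\eqref{eq:bessel} bounds the $\Omega$-norm of each of the first three terms by $\sqrt{MD}$. For the last term use $\Omega\le M^2$ and~\eqref{eq:taylor}. We obtain
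\begin{equation}\label{eq:upper}
\beta\sqrt t\,\|\ip{\nabla\phi(X')}Z\|_\Omega\le3\sqrt{MD}+\sqrt2M^2\beta^2 .
\end{equation}

For a lower bound, note that $\Ex\Omega=\sum_k(\cos\psi)^k\|g_k\|_2^2\ge1$. For a unit vector $v$, the event $|\ip vZ|\le1/(2M^2)$ has probability at most $1/(2M^2)$, so it contributes at most $1/2$ to $\Ex\Omega$. Thus $\Ex[\Omega\ip vZ^2]\ge1/(8M^4)$. Because $X'$ is independent of $(\Omega,Z)$,
\[
t\,\|\ip{\nabla\phi(X')}Z\|_\Omega^2\ge\mathcal E_f(t)/(8M^4).
\]
Combine this with~\eqref{eq:upper} and take $\beta=D^{1/4}$, or let $\beta\to0$ if $D=0$. The claim follows from $8(3+\sqrt2)^2\le160$.
\end{proof}

Write $U=U_{1/\sqrt2}$. Call a density $f$ \emph{$(M,\eta)$-quiet} if $f\le M$ and $\|Uf-1\|_2\le\eta$.

\begin{lemma}[Mixing]\label{le:mix}
For $M\ge2$ and $\tau>0$ there are an integer $m$ and a number $\eta>0$, depending only on $M$ and $\tau$, with the following property. The sum of $m$ independent vectors with $(M,\eta)$-quiet densities, divided by $\sqrt m$, has a density within $\tau$ of $1$ in $L^1(\gamma)$.
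\end{lemma}
\begin{proof}
Constants in this proof depend only on $M$. Define $(f\star g)(S)=\Ex[f(X)g(Y)\mid S]$. For densities, $f\star g$ is the density of the normalized sum. Also $f\star1=Uf$ and $U(f\star g)=Uf\star Ug$.

\emph{A convolution bound.} The generating function gives
\[
\Ex[\mathrm{He}_k(X)\otimes\mathrm{He}_l(Y)\mid S]=2^{-(k+l)/2}\,\mathrm{He}_{k+l}(S).
\]
Hence $f_k\star g_l\in\mathcal H_{k+l}$ and $\|f_k\star g_l\|_2^2\le2^{-(k+l)}\binom{k+l}k\|f_k\|_2^2\|g_l\|_2^2$. For $j\ge2$,
\[
\sum_{k=1}^{j-1}2^{-j}\binom jk\frac{j^2}{k(j-k)}
=2j\sum_{k=1}^{j-1}2^{-j}\binom jk\frac1k
\le4j\sum_{k=0}^{j}2^{-j}\binom jk\frac1{k+1}\le8 .
\]
Apply Cauchy--Schwarz within each total degree $j=k+l$, and then use
\[
\frac{kl}{(k+l)^2}\le\int_0^1tk(1-t)^{k-1}\cdot l(1-t)^{l-1}\,dt .
\]
Since $l(1-t)^{l-1}dt$ is a probability measure, we get
\begin{equation}\label{eq:band}
\|(f-1)\star(g-1)\|_2^2\le8\sum_{k,l\ge1}\frac{kl}{(k+l)^2}\|f_k\|_2^2\|g_l\|_2^2\le8\,\|g-1\|_2^2\,\sup_t\mathcal E_f(t).
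\end{equation}

\emph{One step.} Let $f,g$ be $(M,\eta)$-quiet with $\eta\le1$, and put $F^0=f\star g$. Since $F^0\le M\,Ug$, the truncation $F^1=\min(F^0,M)$ satisfies $\|F^0-F^1\|_2\le M\eta$. Let $F=F^1+\kappa(M-F^1)$, with $\kappa\in[0,1]$ chosen to make $F$ a density. Then $\kappa\le M\eta$, because $M\ge2$. Consequently $F\le M$ and
\begin{equation}\label{eq:trunc}
\|F-F^0\|_2\le2M^2\eta .
\end{equation}
Conditional expectation contracts $L^2$, so $\|Uf\star Ug-1\|_2^2\le(1+\eta^2)^2-1\le4\eta^2$. Thus $F$ is $(M,3M^2\eta)$-quiet.

Put $v(f)=\|f-1\|_2^2$. The quantity $D$ of Lemma~\ref{le:rigid} equals
\[
D=\int F^2\,Ug\,d\gamma-2\int FF^0\,d\gamma+\|f\|_2^2=v(f)-v(F)+O(\eta).
\]
On the other hand, $F^0-1=(Uf-1)+(Ug-1)+(f-1)\star(g-1)$. Therefore \eqref{eq:band}, \eqref{eq:trunc} and Lemma~\ref{le:rigid} give $v(F)=O(\sqrt D+\eta^2)$. Squaring and substituting for $D$ shows that, for some $c,C>0$,
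\begin{equation}\label{eq:descent}
v(F)+c\,v(F)^2\le v(f)+C\eta .
\end{equation}

\emph{Iteration.} Put $v_*=\tau^2/4$, $h=\lceil2M/(cv_*^2)\rceil$ and $m=2^h$. Combine the $m$ densities along a binary tree, applying the step $(f,g)\mapsto F$ at every internal node. Choose $\eta$ so small that $\eta_*=(3M^2)^h\eta$ satisfies
\[
\eta_*\le1,\qquad C\eta_*\le cv_*^2/2,\qquad 2^{h+1}M^2\eta_*\le\tau/2 .
\]
All densities in the tree are $(M,\eta_*)$-quiet. If $v>v_*$ at the root, then by~\eqref{eq:descent} the value of $v$ increases by at least $cv_*^2/2$ at each step down the leftmost branch. It would exceed $M$ at the leaf, which is impossible. So the root is within $\tau/2$ of $1$ in $L^1$.

Convolution with a probability law contracts total variation. By~\eqref{eq:trunc}, the fewer than $2^h$ modifications therefore change the root by at most $\tau/2$ in $L^1$.
\end{proof}

\begin{lemma}[Moment Matching]\label{le:match}
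If a density $F$ satisfies $\|F-1\|_1\le10^{-8}$, then there is a density $1+h\le2F$ such that $\|h\|_2\le e^{-2}$ and $h$ is orthogonal to all polynomials of degree at most $3$.
\end{lemma}
\begin{proof}
Let $A=\{F<3/4\}$, so $\gamma(A)\le4\cdot10^{-8}$. For $P$ of degree at most $3$, hypercontractivity and $\|P\|_2\le\|P\|_1^{1/3}\|P\|_4^{2/3}$ give $\|P\|_2\le27\|P\|_1$. Hence $\int_A|P|\,d\gamma\le0.0054\|P\|_1$, and
\[
\Big|\int_AP\,d\gamma\Big|\le0.01\int_{A^c}|P|\,d\gamma .
\]
By Hahn--Banach in $L^1(A^c)$, there is $w$ supported on $A^c$, with $|w|\le0.01$, such that $\int wP\,d\gamma=\int_AP\,d\gamma$ for all such $P$. Take $h=w-\mathbf 1_A$. Then $1+h$ vanishes on $A$ and lies in $[0.99,1.01]$ elsewhere, and all the claims follow.
\end{proof}

\begin{lemma}[Sums with Matched Moments]\label{le:sum}
Let $V_1,\dots,V_n$ be independent, with densities $1+h_j$ such that $\|h_j\|_2\le e^{-2}$ and $h_j$ is orthogonal to all polynomials of degree at most $3$. If $p\ge2$ is an integer and $n\ge3p^3$, then
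\[
n^{-1/2}\sum_jV_j\;\approx_{\,2ep^2/n,\;3e^{-p}}\;Z .
\]
\end{lemma}
\begin{proof}
Take independent $Z_j\sim\gamma$ and put $S=n^{-1/2}\sum_jZ_j$. The density of the normalized sum is $\sum_{T\subseteq[n]}Q_T$, where
\[
Q_T(S)=\Ex\Big[\prod_{j\in T}h_j(Z_j)\;\Big|\;S\Big].
\]
Let $|T|=k\ge1$ and $\rho=\sqrt{k/n}$. Without changing the joint law of $S$ and $(Z_j)_{j\in T}$, we may write $S=k^{-1/2}\sum_{j\in T}S_j$, where $S_j=\rho Z_j+\sqrt{1-\rho^2}Z_j'$ with fresh Gaussian vectors $Z'_j$. Conditioning first on the independent vectors $S_j$ gives $\|Q_T\|_q\le\prod_{j\in T}\|U_\rho h_j\|_q$ for every $q\ge1$.

Each $h_j$ has Hermite degrees at least four, so $\|U_\rho h_j\|_2\le e^{-2}(k/n)^2$. For $k\le p$, hypercontractivity gives $\|U_\rho h_j\|_p\le e^{-2}(pk/n)^2$. Since $\binom nk\le(en/k)^k$,
\[
\sum_{|T|>p}\|Q_T\|_2\le\sum_{k>p}e^{-k}\le e^{-p},\qquad
\sum_{1\le|T|\le p}\|Q_T\|_p\le\sum_{k=1}^p\Big(\frac{p^2k}{en}\Big)^k\le\frac{p^2}n\sum_{k\ge1}ke^{-k}\le\frac{p^2}n .
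\]
Apply Lemma~\ref{le:close}, noting that $p^2/n\le1/6$.
\end{proof}

\subsubsection{Main Proof}

\paragraph{i) Extracting a Gaussian component.}
We prove Theorem~\ref{thm:component}. Changing the signs of the $X_j$, assume $c_j\ge1$. Take $m,\eta$ from Lemma~\ref{le:mix} for the bound $2M$ and the accuracy $10^{-8}$, and put $R=\lceil8M/\eta^2\rceil$.

Let $f^j$ be the density of $X_j$. Realize $X_j$ as the endpoint of a path $(\mathsf B_t)_{0\le t\le1}$ whose law has density $f^j(\mathsf B_1)$ with respect to Wiener measure, independently for each $j$. Write $\Ex_0$ for Wiener expectation and $L^j_t=\Ex_0[f^j(\mathsf B_1)\mid\mathsf B_t]$.

For $\lambda\in\{1,2^{-1},\dots,2^{1-R}\}$, put $t_j=\lambda/c_j^2$ and $y_j=\mathsf B_{1-t_j}$. Then
\[
c_jX_j=c_jy_j+\sqrt\lambda\,X'_j .
\]
Given $y_j$, the vector $X_j'$ has density $g^j(x)=f^j(y_j+\sqrt{t_j}\,x)/L^j_{1-t_j}$, and
\[
\|Ug^j-1\|_2^2=\frac{\Ex_0\big[(L^j_{1-t_j/2}-L^j_{1-t_j})^2\mid y_j\big]}{(L^j_{1-t_j})^2}.
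\]
The law of $y_j$ is its Wiener law weighted by $L^j_{1-t_j}$. Hence the event $A_j=\{L^j_{1-t_j}\ge1/2\}$ has probability at least $1/2$. On it $g^j\le2M$, and
\[
\Ex\big[\mathbf 1_{A_j}\|Ug^j-1\|_2^2\big]\le2\,\Ex_0\big(L^j_{1-t_j/2}-L^j_{1-t_j}\big)^2 .
\]
The $R$ choices of $\lambda$ give martingale increments over non-overlapping intervals. Their second moments sum to at most $\|f^j\|_2^2\le M$. We can therefore fix one $\lambda$ for which the left side, averaged over $j$, is at most $2M/R\le\eta^2/4$.

Call $j$ \emph{good} if $g^j$ is $(2M,\eta)$-quiet. By Markov's inequality, the expected number of good indices is at least $n/4$. By Hoeffding's inequality, there are at least $n/8$ of them except with probability $e^{-n/32}$.

Condition on all $y_j$ in this event. For $C$ large, we can form at least $n/(16m)$ disjoint blocks of $m$ good indices. By Lemmas~\ref{le:mix} and~\ref{le:match}, the law of each normalized block sum $m^{-1/2}\sum X_j'$ is an equal mixture of a moment-matched law and some other law. Reveal the independent fair coins that select between the two. Except with probability $e^{-n/(128m)}$, at least $n_1=\lceil n/(64m)\rceil$ coins select the matched law.

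Apply Lemma~\ref{le:sum} to the first $n_1$ such blocks. Their total contribution is related to $\sqrt{\lambda mn_1}\,Z$ with parameters $(2ep^2/n_1,\,3e^{-p})$, and it is conditionally independent of all remaining terms. Let $W$ be the sum of those remaining terms, and set $W=0$ on the two exceptional events.

The variance $\lambda mn_1\ge2^{-R}n/64$ is deterministic, and any excess over $n/C$ can be moved into $W$. For $C=C(M)$ large, we have $n_1\ge3p^3$, and each exceptional event has probability at most $e^{-p}$. Averaging over the conditioning proves Theorem~\ref{thm:component}.

\paragraph{ii) Bounding the noise in the other groups.}
We turn to Theorem~\ref{thm:main}. Put $p=\lceil\ln(50/\delta)\rceil\le5\ell$. At prompt level, condition on the batch indices. We may assume that the changed record is used, since otherwise the two output laws agree.

At either level, $\mathcal S=\mathcal Y+\sqrt b\,V$, where $\sqrt b\,V$ is the sum of the $b$ protected groups. The remainder $\mathcal Y$ is independent of $V$ and has the same law on both inputs. We claim that
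\begin{equation}\label{eq:cover}
\mathcal Y\approx_{\,C_1p^2/n,\;6e^{-p}}W+\sigma Z,\qquad
\sigma^2=\begin{cases}n\ln K/(C_1K)&\text{in case (a)},\\ n/C_1&\text{in case (b)},\end{cases}
\end{equation}
where $C_1$ is absolute in case (a) and depends only on $M$ in case (b).

Condition on the unprotected history before the last local step, and on the batches of that step. The $n$ unprotected groups of the last step are now independent. In case (b), each has law at most $M\gamma$. This follows from a union bound over the $M$ possible advantage vectors, because $\sum_ka_k\xi_k\sim\gamma$ for every fixed unit vector $a$. Theorem~\ref{thm:component} gives~\eqref{eq:cover}.

In case (a), choose for each group a \emph{common} reward value, of probability at least $1/2$. Let $\nu\le1/2$ be the probability of the other value, and let $k\sim\mathrm{Bin}(K,\nu)$ be its count. Given all rewards, the coefficients are fixed and the perturbations are independent. Those with the common reward have law at most $2\gamma$. Their squared coefficient is $k/(K(K-k))$ if $0<k<K$, and it is at least $1/(2K)$ if $k=0$. Put $\nu_0=\ln K/(4K)$ and distinguish two cases.
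\begin{itemize}
\item \textbf{At least $n/2$ groups have $\nu<\nu_0$.} Each of them has $k=0$ with probability at least $e^{-2\nu_0K}=K^{-1/2}$. By Chernoff's bound, at least $n/(4\sqrt K)$ do so, except with probability $e^{-n/(16\sqrt K)}$. They provide $n'\ge n\sqrt K/4$ perturbations with the common reward and with squared coefficients at least $c_0^2=1/(2K)$.

\item \textbf{At least $n/2$ groups have $\nu\ge\nu_0$.} A binomial median is at least $\lfloor K\nu\rfloor$~\cite{kb}. Hoeffding's inequality gives $\Pb(k>0.95K)\le e^{-0.81}<0.45$. Hence $\lfloor K\nu\rfloor\le k\le0.95K$ with probability at least $1/20$. In that event, either $k=0$ or $k\ge K\nu/2\ge(\ln K)/8$. The event occurs in at least $n/80$ groups, except with probability $e^{-n/320}$. They provide $n'\ge nK/1600$ perturbations with the common reward and with squared coefficients at least $c_0^2=\ln K/(8K^2)$.
\end{itemize}
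In both cases, using $\ln K\le\sqrt K$,
\begin{equation}\label{eq:usable}
n'\ge\frac n{800},\qquad n'c_0^2\ge\frac{n\ln K}{12800\,K}.
\end{equation}
The hypothesis $\varepsilon\le1$ implies $n\ge C^2K\ell$, so the exceptional probability is at most $e^{-p}$ when $C$ is large. Apply Theorem~\ref{thm:component} with $M=2$ to these $n'$ terms divided by $c_0$. This is allowed because $n\ge C\ell^3$. Moving all other terms and any excess variance into $W$ gives~\eqref{eq:cover}.

\paragraph{iii) Final synthesis.}
The vector $V$ is a combination of $bK$ independent standard Gaussian vectors, with a random coefficient vector of norm one. Local steps change how the coefficients depend on the perturbations, but Lemma~\ref{le:sens} permits any dependence. Apply it with $m=bK$ and $\rho^2=b/(b+\sigma^2)$, so that
\[
\rho\sqrt{pm}\le b\sqrt{pK}/\sigma\le\sqrt{5C_1}\,\varepsilon/C .
\]
Since $n\ge\ell^3$, we also have $C_1p^2/n\le25C_1\sqrt{\ell/n}\le25C_1\varepsilon/C$. For $C$ large enough, it follows that
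\[
\mathcal S\;\approx_{\,\varepsilon/4,\;6e^{-p}}\;W+\sigma Z+\sqrt b\,V\;\approx_{\,\varepsilon/4,\;3e^{-p}}\;W+\sqrt{\sigma^2+b}\,Z .
\]
The last law is the same for both neighboring inputs. Chaining the four relations gives parameters $(\varepsilon,\,18e\cdot e^{-p})$, and $18e\cdot e^{-p}\le\delta$. This proves Theorem~\ref{thm:main}. \qed

\section{Remaining Proofs}\label{app:rest}

\subsection{Proof of Corollary~\ref{cor:clt}}
Constants here depend only on $M$, and we may assume that $n$ is large. Let $X_j$ have mean $\mu_j$ and covariance $\Sigma_j$, and take independent $\Gamma_j\sim\mathcal N(\mu_j,\Sigma_j)$. The density bound gives $\|Q_k[X_j]\|_2\le\sqrt M$. For $k=1,2$ this implies $|\mu_j|\le\sqrt M$ and $|\Sigma_j-I|\le3M$.

The tensors $\Ex\,\mathrm{He}_k(\Gamma_j)$ are the derivatives at $0$ of $y\mapsto\exp(\ip{\mu_j}y+\frac12\ip y{(\Sigma_j-I)y})$. Each is a sum over the partitions of $[k]$ into singletons and pairs. There are at most $2^k\sqrt{k!}$ such partitions, and each term has norm at most $(3M)^k$. Thus
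\[
\|Q_k[\Gamma_j]\|_2=|\Ex\,\mathrm{He}_k(\Gamma_j)|/\sqrt{k!}\le(6M)^k .
\]
Since $Q_k[X_j]=Q_k[\Gamma_j]$ for $k\le2$, formula~\eqref{eq:series} gives
\begin{equation}\label{eq:lind}
d_{\rm TV}(X_j+\sigma Z,\;\Gamma_j+\sigma Z)=O(\sigma^{-3}).
\end{equation}

Split the indices into two halves. By Theorem~\ref{thm:component} with $p=\lceil\ln n\rceil$, the sum over the first half is within $O(\ln^2n/n)$ in total variation of $W+\sigma Z$, where $\sigma^2$ is of order $n$. Make this substitution, replace each $X_j$ in the second half by $\Gamma_j$ using~\eqref{eq:lind}, and undo the substitution. The total error is $O(n^{-1/2})$.

Every one-dimensional marginal of $X_j$ has Lebesgue density at most $M$, so $\Sigma_j\succeq I/(12M^2)$. The second half therefore now contains an exact independent summand $\sigma'Z$, with $\sigma'^2$ of order $n$. Use it in~\eqref{eq:lind} to replace the first half, at a further cost of $O(n^{-1/2})$. \qed

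\subsection{Proof of Theorem~\ref{thm:lower}}
Give each client exactly $B$ records. As $\theta$ is fixed, we may describe rewards as functions of $\xi\in\R$.

Put $\nu=\ln K/K\le1/e$. The $n$ unprotected records have reward $\mathbf 1\{|\xi|\le w\}$, where $\gamma([-w,w])=\nu$. Then $w\le1$, so $w\le2.1\nu$ and $w^2\le2\nu$. Given the rewards, the perturbations are independent and symmetric. Their variance is at most $2\nu$ on successes and at most $2$ on failures.

In an untied group with $k$ successes, the failures have total squared coefficient $k/K$. A tie has probability at most $1/K+\nu\le3\nu$. Therefore $\Ex G^2\le2\nu+2\nu+6\nu=10\nu$. The unprotected sum $\mathcal Y$ is symmetric, with $\Ex\mathcal Y^2\le10n\nu$.

The $b$ protected records have reward $\mathbf 1\{\xi>0\}$ on one input and $\mathbf 1\{\xi<0\}$ on the other. If their sum is $\mathcal T$ on the first input, it has the law of $-\mathcal T$ on the second. On the first input, with $k\sim\mathrm{Bin}(K,1/2)$,
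\[
\Ex G=2\sqrt{\tfrac2\pi}\;\Ex\sqrt{\frac{k(K-k)}K}\ge2\sqrt{\tfrac2\pi}\cdot\frac2{\sqrt K}\cdot\frac{K-1}4\ge\frac{\sqrt K}3 .
\]
Also $\Ex G^2\le K$ by Cauchy--Schwarz. Hence $\Ex\mathcal T\ge b\sqrt K/3$ and $\Ex\mathcal T^2\le b^2K$.

Take $\omega=\min\{(10n\nu)^{-1/2},(3b\sqrt K)^{-1}\}$. The inequalities $\cos x\ge1-x^2/2$ and $\sin x\ge x-x^2/2$ give
\[
\Ex\cos(\omega\mathcal Y)\ge\tfrac12,\qquad\Ex\sin(\omega\mathcal T)\ge\omega b\sqrt K/6 .
\]
By symmetry of $\mathcal Y$, we have $\Ex\sin(\omega(\mathcal Y\pm\mathcal T))=\pm\Ex\cos(\omega\mathcal Y)\,\Ex\sin(\omega\mathcal T)$. The two outputs are therefore at total variation distance at least $\omega b\sqrt K/12$. This is at least the stated bound, and the distance is at most $\varepsilon+\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:dichotomy}}
For (a), the zero rule is trivially private. Any other rule of constant norm is covered, after rescaling, by Theorem~\ref{thm:main}(b) with $M=2^K$.

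For (b), give each client exactly $B$ records, all with reward zero. On the neighboring input, one record returns a fair bit independent of the parameters. Given the rewards, $\mathcal S\sim\mathcal N(0,vI)$, where
\[
v=(NB-1)|a(0)|^2+|a(r)|^2
\]
and $r$ is the reward pattern of that record. Thus $|\mathcal S|^2/d-v\to0$ in probability as $d\to\infty$.

Let $\kappa$ be the smallest nonzero value of $\big||a(r)|^2-|a(0)|^2\big|$. Consider the event that $|\mathcal S|^2/d$ differs from $NB|a(0)|^2$ by more than $\kappa/2$. Its probability tends to $0$ on the first input and to $\delta_0$ on the second. This rules out $(\varepsilon,\delta)$-DP for $\delta<\delta_0$ and large $d$. \qed

\subsection{Proof of the Bound in Remark~\ref{rem:rpg}}
The protected message is $\sqrt b$ times a combination of $bK+1$ independent Gaussian vectors with a unit coefficient vector. Step iii) therefore applies with $m=bK+1$.

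In step ii), the weights of the other clients are fixed once their rewards are given. Consider the $n'$ perturbations counted in~\eqref{eq:usable}. If at least half belong to clients with $w_i\ge1/2$, use those, with $c_0/2$ in place of $c_0$.

Otherwise, the clients with $w_i<1/2$ hold unweighted squared coefficients totalling at least $n'c_0^2/2$. Each such client has total squared coefficient $EB$ and adds Gaussian noise of variance at least $3EB/4$. Together they supply an exact Gaussian summand of variance at least $3n'c_0^2/8$.

In either case \eqref{eq:cover} holds with a larger absolute constant, and the bound follows. \qed

\end{document}
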